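\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\SU}{\operatorname{SU}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Extremals of the Lorentzian Problem on $\SU(2)$\\ by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{The Group $\SU(2)$ and Its Lorentzian Structure}

We view $\R^4$ as the space of matrices
$$
q=\begin{pmatrix} z_1 & z_2\\ -\bar z_2 & \bar z_1\end{pmatrix},\qquad z_j=x_j+iy_j,
$$
with the Euclidean norm $|q|=2\sqrt{\det q}$. The group $\SU(2)$ is the sphere $\det q=1$, and multiplication by its elements, on either side, preserves the norm. The matrices
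$$
e_1=\frac12\begin{pmatrix}0&-i\\-i&0\end{pmatrix},\qquad
e_2=\frac12\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad
e_3=\frac12\begin{pmatrix}-i&0\\0&i\end{pmatrix}
$$
form an orthonormal basis of $\su(2)$. This basis identifies $\su(2)$ with $\R^3$ and the commutator with the cross product. Every $P\in\su(2)$ satisfies $P^2=-\frac14|P|^2\Id$, so
\begin{equation}\label{exp}
e^{tP}=\cos\frac{t|P|}{2}\,\Id+\frac{2P}{|P|}\sin\frac{t|P|}{2},\qquad P\ne0 .
\end{equation}

Put $X_j(q)=qe_j$. For a curve $q(t)$ in $\SU(2)$ write $u=q^{-1}\dot q$, and define the left-invariant Lorentzian metric $g$ by $g(\dot q,\dot q)=-u_1^2+u_2^2+u_3^2$. Ali and Sachkov \cite{AS} study its longest-curve problem:
\begin{align}
&\dot q=u_1X_1+u_2X_2+u_3X_3,\qquad u_1\ge\sqrt{u_2^2+u_3^2},\label{sys}\\
&q(0)=q_0,\qquad q(t_1)=q_1,\qquad \int_0^{t_1}\sqrt{u_1^2-u_2^2-u_3^2}\,dt\to\max.\label{cost}
\end{align}
Their main result is the explicit form of the normal and abnormal extremals \cite[Theorems 2 and 3]{AS}. We prove it in Theorem~\ref{main}, for all initial covectors at once, by completing a square in the energy. The other sections, on which that proof does not depend, treat the remaining questions of \cite{AS}. They sharpen the description of the first conjugate time and correct the curvature formula.

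We shall use one substitution. Let $q=rk$, where $k(t)=e^{\omega te_1}$ and $\omega\in\R$, and put $v=r^{-1}\dot r$. The product rule gives $u=k^{-1}vk+\omega e_1$. Conjugation by $k$ is a linear isometry of $\su(2)$ fixing $e_1$, hence
\begin{equation}\label{rot}
u_1=v_1+\omega,\qquad u_2^2+u_3^2=v_2^2+v_3^2 .
\end{equation}

\section{Controllability}

In \cite{AS}, controllability is deduced from the Lie rank criterion for compact groups. The substitution \eqref{rot} gives the connecting curves explicitly.

\begin{proposition}\label{contr}
Any two points $q_0,q_1\in\SU(2)$ are joined by a smooth timelike trajectory of \eqref{sys}.
\end{proposition}

\begin{proof}
By \eqref{exp}, $q_0^{-1}q_1=e^A$ for some $A\in\su(2)$, and $e^{4\pi e_1}=\Id$. For an integer $n$, the curve
\begin{equation}\label{long}
q(t)=q_0e^{tA}e^{4\pi nte_1},\qquad 0\le t\le1,
\end{equation}
therefore joins $q_0$ to $q_1$. By \eqref{rot}, it has $u_1=A_1+4\pi n$ and $u_2^2+u_3^2=A_2^2+A_3^2$. For large $n$ it is admissible and timelike.
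\end{proof}

\section{Absence of Longest Curves}

\begin{corollary}[{\cite[Corollary 1]{AS}}]
Problem \eqref{sys}, \eqref{cost} has no solution, whatever the points $q_0,q_1$.
\end{corollary}

\begin{proof}
The length $\sqrt{(A_1+4\pi n)^2-A_2^2-A_3^2}$ of the curve \eqref{long} tends to infinity with $n$.
\end{proof}

\section{Extremals of the Pontryagin Maximum Principle}

\subsection{Normal and Abnormal Extremals}

For $\lambda\in T^*\SU(2)$ put $h_j=\langle\lambda,X_j\rangle$ and $H=\frac12(-h_1^2+h_2^2+h_3^2)$. As in \cite{AS}, the extremals are the Hamiltonian trajectories of $H$ with $h_1<0$ and either $H=-\frac12$ (normal) or $H=0$ (abnormal).

We recall Hamilton's principle \cite[\S\S12--15]{Ar}. In local coordinates $H=\frac12\lambda^Tg^{-1}\lambda$, so Hamilton's equations read $\lambda=g\dot q$, $\dot\lambda_j=\frac12\dot q^T(\partial_jg)\dot q$. These are the Euler--Lagrange equations of the energy $\int g(\dot q,\dot q)\,dt$. Thus the trajectories of $H$ are exactly the stationary curves of the energy, lifted by
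\begin{equation}\label{leg}
(h_1,h_2,h_3)=(-u_1,u_2,u_3).
\end{equation}
Here a curve is \emph{stationary} if, on each compact time interval, the first variation vanishes for all smooth variations in $\SU(2)$ with fixed endpoints.

From now on, $h_1$, $c$, $a$ denote the initial values $h_1(0)$, $h_2(0)$, $h_3(0)$, and
$$
P=h_1e_1+ce_2+ae_3,\qquad m=|P| .
$$
In the parameters of \cite{AS}, with $r_0>0$,
$$
\begin{array}{lllll}
\text{normal case:}& h_1=-\cosh\theta_0,& c=\cos\varphi_0\sinh\theta_0,& a=\sin\varphi_0\sinh\theta_0,& m=\sqrt{\cosh2\theta_0};\\[2pt]
\text{abnormal case:}& h_1=-r_0,& c=r_0\cos\varphi_0,& a=r_0\sin\varphi_0,& m=r_0\sqrt2 .
\end{array}
$$

\begin{theorem}\label{main}
For every $q_0\in\SU(2)$ and every initial covector $(h_1,c,a)$ at $q_0$, the trajectory of $H$ is defined for all $t\in\R$ and projects to
\begin{equation}\label{prod}
q(t)=q_0\,e^{tP}e^{-2h_1te_1}.
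\end{equation}
If $m\ne0$, in particular for all normal and abnormal extremals, this reads
\begin{equation}\label{coord}
\begin{cases}
x_1(t)=x_{10}\beta_1-y_{10}\beta_2-x_{20}\beta_3-y_{20}\beta_4,\\
y_1(t)=x_{10}\beta_2+y_{10}\beta_1+x_{20}\beta_4-y_{20}\beta_3,\\
x_2(t)=x_{10}\beta_3-y_{10}\beta_4+x_{20}\beta_1+y_{20}\beta_2,\\
y_2(t)=x_{10}\beta_4+y_{10}\beta_3-x_{20}\beta_2+y_{20}\beta_1,
\end{cases}
\end{equation}
where $x_{10},y_{10},x_{20},y_{20}$ are the coordinates of $q_0$, $\tau=mt/2$, and
\begin{gather*}
\beta_1=\alpha_1+\frac{h_1}{m}\alpha_2,\quad
\beta_2=-\frac{a\alpha_3+c\alpha_2}{m},\quad
\beta_3=\frac{a\alpha_2-c\alpha_3}{m},\quad
\beta_4=\alpha_4-\frac{h_1}{m}\alpha_3,\\
\alpha_1=\cos(h_1t)\cos\tau,\quad \alpha_2=\sin(h_1t)\sin\tau,\quad
\alpha_3=\cos(h_1t)\sin\tau,\quad \alpha_4=\sin(h_1t)\cos\tau .
\end{gather*}
\end{theorem}

\begin{proof}
Write an arbitrary curve as $q(t)=r(t)e^{-2h_1te_1}$, and let $v=r^{-1}\dot r$. Fixing the endpoints of $q$ is the same as fixing those of $r$. By \eqref{rot},
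\begin{equation}\label{square}
g(\dot q,\dot q)=-(v_1-2h_1)^2+v_2^2+v_3^2=|\dot r|^2-2(v_1-h_1)^2-2h_1^2 .
\end{equation}
Now take the great circle $r(t)=q_0e^{tP}$, for which $v\equiv P$. It is stationary for $\int|\dot r|^2dt$, because $\ddot r=-\frac14m^2r$ is normal to the sphere. It is stationary for $\int(v_1-h_1)^2dt$, because this nonnegative integral vanishes on it. By \eqref{square}, the curve \eqref{prod} is stationary for the energy. It starts at $q_0$ with $u(0)=P-2h_1e_1=(-h_1,c,a)$, so its lift \eqref{leg} is the trajectory of $H$ with the given initial data. This proves \eqref{prod}.

To pass to coordinates, note that by \eqref{exp} the first row of $e^{tP}e^{-2h_1te_1}$ is
$$
(b_1,b_2)=\Bigl(\cos\tau-\frac{ia}{m}\sin\tau,\ -\frac{c+ih_1}{m}\sin\tau\Bigr)
\begin{pmatrix}\cos(h_1t)& i\sin(h_1t)\\ i\sin(h_1t)&\cos(h_1t)\end{pmatrix}
=(\beta_1+i\beta_2,\ \beta_3+i\beta_4).
$$
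Multiplication by $q_0$ gives $z_1=z_{10}b_1-z_{20}\bar b_2$ and $z_2=z_{10}b_2+z_{20}\bar b_1$, where $z_{j0}=x_{j0}+iy_{j0}$. This is \eqref{coord}.
\end{proof}

The covector can now be read off. Along \eqref{prod} we have $u=e^{2h_1te_1}Pe^{-2h_1te_1}-2h_1e_1$, and conjugation by $e^{se_1}$ is the rotation through the angle $s$ about $e_1$. Hence
\begin{equation}\label{vert}
h_1(t)=-u_1(t)=h_1,\qquad h_2(t)+ih_3(t)=u_2(t)+iu_3(t)=(c+ia)e^{2ih_1t}.
\end{equation}

\begin{remark}
Formula \eqref{prod} is not new. It is Euler's regular precession of a free symmetric top, with the moments of inertia formally set to $-1,1,1$; see \cite[\S33]{LL}, \cite{BF} and \cite[Section 3]{PS}. General pseudo-Riemannian results of this kind are due to Hebda \cite{He} and Souris \cite{So}. Lightlike geodesics of Lorentzian odd-dimensional spheres were studied by Guti\'errez, Palomo and Romero \cite{GPR}.

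The tools are classical too. A uniformly rotating frame is the device of Larmor's theorem and of Zermelo navigation in a Killing field \cite{Ro,FM}, and completing a square in a cyclic velocity is familiar from Routh reduction. What we offer is the proof of Theorem~\ref{main} through \eqref{square}, for which we know no earlier source.
\end{remark}

\begin{remark}
The proof in \cite{AS} finds the vertical subsystem from Poisson brackets, solves it, and integrates the resulting non-autonomous horizontal subsystem by the chronological calculus. The shortest direct Lorentzian argument known to us is Podobryaev's \cite[Propositions 4 and 5]{Po}, written for the universal cover of $\SU(1,1)$. It replaces the last step by a verification, but still derives and solves the vertical subsystem. The textbook treatment of the top first establishes that the angular momentum and its axial component are conserved. One can also split $H$ into two summands, check that they Poisson commute, and compute and compose their flows.

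Identity \eqref{square} removes these steps. The proof above uses no commutation relation, Poisson bracket or conservation law, and it integrates no differential equation. In particular, $h_1$ enters only as a number, and its conservation is a consequence.
\end{remark}

\subsection{Conjugate Points}

Let $q_0=\Id$. By \eqref{prod}, $q(t)=\Exp(tP)$, where $\Exp(A)=e^Ae^{-2A_1e_1}$. A time $t>0$ is \emph{conjugate} if the differential of $\Exp$ at $tP$ is singular. Let $J$ be the determinant of this differential in the bases $e_j$ and $X_j$, and put $\rho=\sqrt{c^2+a^2}$. The next formula is the Lorentzian counterpart of the equation of Bates and Fass\`o \cite{BF}; see also \cite[Section 6]{PS}.

\begin{proposition}\label{jac}
For $P\ne0$, $t>0$ and $\tau=mt/2$,
$$
J=-\frac{\sin\tau}{m^2\tau^2}\Bigl((h_1^2-\rho^2)\sin\tau+2\rho^2\tau\cos\tau\Bigr).
$$
\end{proposition}

\begin{proof}
The derivative of $A\mapsto e^A$ in the direction $\xi$ is $\int_0^1e^{(1-s)A}\xi e^{sA}ds$. Hence, with $k=e^{-2h_1te_1}$,
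$$
q^{-1}\,d\Exp_{tP}(\xi)=k^{-1}(D\xi-2\xi_1e_1)k,\qquad D\xi=\int_0^1e^{-stP}\xi e^{stP}\,ds .
$$
Conjugation by $k$ is a rotation, so $J=\det(D-2e_1e_1^T)$. The operator $D$ fixes $P$. On the plane $P^\perp\cong\mathbb C$ it is multiplication by $\int_0^1e^{-2i\tau s}ds=e^{-i\tau}\tau^{-1}\sin\tau$. The projections of $e_1$ to $\R P$ and $P^\perp$ have squared lengths $h_1^2/m^2$ and $\rho^2/m^2$. For $\sin\tau\ne0$ we obtain
$$
J=\det D\,\bigl(1-2e_1^TD^{-1}e_1\bigr)=\frac{\sin^2\tau}{\tau^2}\Bigl(1-2\,\frac{h_1^2+\rho^2\tau\cot\tau}{m^2}\Bigr).
$$
Since $m^2=h_1^2+\rho^2$, this is the stated expression. It extends to $\sin\tau=0$ by continuity.
\end{proof}

\begin{corollary}\label{conj}
On a normal extremal, the conjugate times are the numbers $2\pi n/m$, $n=1,2,\dots$, and the positive zeros of
$$
f(t)=\sin\tau+2\tau\sinh^2\theta_0\cos\tau .
$$
For $\theta_0\neq0$ the first conjugate time is the unique zero of $f$ in $(\pi/m,2\pi/m)$. For $\theta_0=0$ it is $2\pi$. On an abnormal extremal, the conjugate times are $\pi n/m$, $n=1,2,\dots$
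\end{corollary}

\begin{proof}
In the normal case $h_1^2-\rho^2=1$, so $J=-f(t)\sin\tau/(m\tau)^2$. The function $f$ is positive for $0<\tau\le\pi/2$ and strictly decreasing for $\pi/2\le\tau\le\pi$. At $\tau=\pi$ it equals $-2\pi\sinh^2\theta_0$. In the abnormal case $h_1^2=\rho^2=m^2/2$, so $J=-\sin(mt)/(mt)$.
\end{proof}

\begin{remark}
Proposition 2 of \cite{AS} concerns the Jacobian of $(t,\theta_0,\varphi_0)\mapsto(y_1,x_2,y_2)$, and follows by the chain rule. The map $(t,\theta_0,\varphi_0)\mapsto tP$ has Jacobian $-t^2\sinh\theta_0$. The derivatives of $(y_1,x_2,y_2)$ along $X_1,X_2,X_3$ are
$$
\tfrac12(-x_2,y_1,-x_1),\qquad \tfrac12(y_2,-x_1,-y_1),\qquad \tfrac12(-x_1,-y_2,x_2),
$$
with determinant $x_1/8$. The product of these two factors with $J$ is
$$
\frac{\sinh\theta_0}{2m^5}\,\sin\tau\cdot f(t)\cdot mx_1(t),
$$
as in \cite{AS}. For some $\theta_0$, Corollary 3 of \cite{AS} leaves open whether the first conjugate time comes from $f(t)$ or from $mx_1(t)$. The latter factor only records where $y_1,x_2,y_2$ cease to be coordinates on the sphere, and Corollary~\ref{conj} settles the alternative.
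\end{remark}

\subsection{One-Parameter Subgroups}

\begin{proposition}[{cf.\ \cite[Propositions 3 and 4]{AS}}]
The only normal or abnormal extremal trajectory from $\Id$ that is a one-parameter subgroup is the normal one with $\theta_0=0$. It equals $e^{te_1}$ and has least period $4\pi$.
\end{proposition}

\begin{proof}
A curve from $\Id$ is a one-parameter subgroup exactly when $u$ is constant. Since $h_1\ne0$, by \eqref{vert} this means $\rho=0$, which occurs only in the normal case with $\theta_0=0$. Then $u=e_1$, and \eqref{exp} gives the period.
\end{proof}

\subsection{Periodic Trajectories}

\begin{proposition}[{cf.\ \cite[Proposition 5]{AS} and, for the lightlike case, \cite{GPR}}]
A normal extremal trajectory with $\theta_0\ne0$ is periodic if and only if $\sqrt{1+\tanh^2\theta_0}$ is rational. Such $\theta_0$ form a countable dense subset of $\R$. No abnormal extremal trajectory is periodic.
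\end{proposition}

\begin{proof}
In both cases $\rho\ne0$. If $T>0$ is a period, then $u(T)=u(0)$, so $h_1T\in\pi\mathbb Z$ by \eqref{vert}. Thus $e^{-2h_1Te_1}=\pm\Id$, and $q(T)=q_0$ forces $e^{TP}=\pm\Id$, that is, $mT\in2\pi\mathbb Z$. Hence $m/h_1$ is rational. Conversely, if $m/h_1$ is rational, the two exponentials in \eqref{prod} have a common period.

In the abnormal case $m/|h_1|=\sqrt2$. In the normal case $m/|h_1|=\sqrt{1+\tanh^2\theta_0}$, an even function of $\theta_0$ that maps $(0,\infty)$ homeomorphically onto $(1,\sqrt2)$.
\end{proof}

\section{Sectional Curvature}

Let $\nabla$ be the Levi-Civita connection of $g$. Our conventions are
$$
R(v,w)=[\nabla_v,\nabla_w]-\nabla_{[v,w]},\qquad K(v,w)=\frac{g(R(v,w)w,v)}{g(v,v)g(w,w)-g(v,w)^2}.
$$
We identify left-invariant fields with vectors in $\R^3$. The analogous computation for $\SU(1,1)$ is in \cite[Proposition 2]{Po}.

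\begin{theorem}\label{curv}
If $v,w$ span a nondegenerate plane and $n=v\times w$, then
$$
K(v,w)=\frac{7n_1^2+n_2^2+n_3^2}{4(n_1^2-n_2^2-n_3^2)} .
$$
\end{theorem}

\begin{example}
We have $K(X_1,X_2)=K(X_1,X_3)=-\frac14$ and $K(X_2,X_3)=\frac74$. The expression in \cite[Theorem 4]{AS} is different and cannot hold as printed. It gives $\frac14$ for the pair $(X_1,X_2)$ and $-\frac14$ for the pair $(X_2,X_1)$, although they span the same plane. The conclusion drawn from it in \cite{AS} remains true, as follows.
\end{example}

\begin{corollary}
The metric $g$ is nowhere locally isometric to a metric of constant curvature.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{curv}]
The stationary curves of the energy are the geodesics, that is, the solutions of $\dot u+\nabla_uu=0$. By \eqref{vert} they satisfy $\dot u=-2u_1\,e_1\times u$. Hence $\nabla_uu=2u_1\,e_1\times u$ for every left-invariant field $u$. Polarization and the identity $\nabla_vw-\nabla_wv=v\times w$ give
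$$
\nabla_vw=\tfrac12\,v\times w+v_1\,e_1\times w+w_1\,e_1\times v .
$$
Consequently,
\begin{align*}
R(X_1,X_2)X_2&=-\tfrac32\nabla_{X_2}X_3-\nabla_{X_3}X_2=-\tfrac34X_1+\tfrac12X_1=-\tfrac14X_1,\\
R(X_2,X_3)X_3&=-\tfrac12\nabla_{X_3}X_1-\nabla_{X_1}X_3=\tfrac14X_2+\tfrac32X_2=\tfrac74X_2 .
\end{align*}
By the symmetries of the curvature tensor, the numerator of $K$ is a quadratic form in $n$. Rotations about $e_1$ preserve both $g$ and the bracket, so this form is a linear combination of $n_1^2$ and $n_2^2+n_3^2$. The two values just computed show that it is $\frac74n_1^2+\frac14(n_2^2+n_3^2)$. The denominator equals $n_1^2-n_2^2-n_3^2$.
\end{proof}

\end{document}
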